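# THE OPTIMAL DIMENSION OF AN EXPONENTIAL FAMILY THAT CAPTURES THE MAXIMIZERS OF INFORMATION DIVERGENCE

Claude

*Autonomous unpublished manuscript*

Let $\mathcal E$ be a $d$-dimensional exponential family on a finite set. Ay showed that $\mathcal E$ extends to an exponential family of dimension at most $\frac12(d^2+7d+4)$ whose closure contains the projectable local maximizers of the Kullback–Leibler divergence from $\mathcal E$. Matúš and Ay lowered the bound to $3d+2$. We determine the best possible bound: for every $d\ge1$, dimension $3d+1$ always suffices, and some families require it. The lower bound rests on a dimension estimate for function spaces that expose all transversals of several dense clusters of points.

*Key words and phrases.* Information geometry, Kullback–Leibler divergence, exponential family, neighborly polytope, Loeb measure.

## 1. Introduction.

**1.1. The motivation of the problem.** The divergence $D_{\mathcal E}$ from an exponential family $\mathcal E$ generalizes mutual information. Motivated by infomax principles for neural networks, Ay [4] asked how many parameters a model needs in order to contain $\mathcal E$ and to approximate the local maximizers of $D_{\mathcal E}$. His main theorem ([4], Theorem 3.5) gives the bound $\frac12(d^2+7d+4)$, where $d=\dim\mathcal E$, for the maximizers that have a projection onto $\mathcal E$. The number of states does not enter.

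Matúš and Ay ([13], Proposition 3; see also [5], Section 3) obtained the bound $3d+2$ for all local maximizers. To our knowledge, it has remained the best general bound, and its optimality has not been decided. Later work treats the global maximizers of multi-information [5], optimality conditions [12], and the computation of maximizers ([2] and [14]).

**1.2. An illustration of the main example.** Consider a real statistic that takes three distinct negative values and three distinct positive values, each at one state, and vanishes at a large number of further states. Together with the uniform distribution, it generates a one-dimensional family $\mathcal E$.

Each pair of a negative and a positive state turns out to support a local maximizer of $D_{\mathcal E}$. If a family $\mathcal E^*$ approximates these nine distributions, then the nine pairs are edges of its convex support. They form the nonplanar graph $K_{3,3}$, so $\dim\mathcal E^*\ge4$. The bound of [13] is $5$ in this case, and ours is $4$.

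In dimension $d$, we replace the two triples by $d+1$ clusters around the vertices of a simplex. The topological argument then gives only $2d+2$. The remaining $d-1$ dimensions are forced when each cluster fills a ball densely enough.

**1.3. The results.** For $d\ge1$, every $d$-dimensional family has an extension of dimension at most

$$3d+1$$

whose closure contains all local maximizers (Theorem 3.2). The extension is given by explicit functions. For every $d\ge 1$, there is a family for which no smaller extension exists, even if only the projectable maximizers have to be captured (Theorem 3.5). Most of the work goes into the geometric estimate behind this lower bound (Theorem 3.3).

Several ideas come from elsewhere. The reduction to small supports and exposed faces is that of [4] and [13]. Coordinates of rapidly increasing magnitude are a familiar device for realizing oriented matroids [9]. The lower bound uses a quantitative form of the van Kampen–Flores obstruction [11], which Sanyal [15] applied to Minkowski sums, and a variant of the Anderson–Klee estimate for singular points of convex sets [3]. It is guided by the fact that a hyperplane supporting a smooth manifold contains the tangent spaces at the points of contact, as in Terracini's lemma and the theory of neighborly manifolds [7]. Our task is to recover the effect of one such tangent space for a finite set, on which the functions have no regularity.

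## 2. Notation and preliminaries.

For a nonempty finite set $\Omega$, let $\bar{\mathcal P}(\Omega)$ be the simplex of probability distributions and $\mathcal P(\Omega)$ its strictly positive part. A point $p_0\in\mathcal P(\Omega)$ and a linear space $V\subset\mathbb R^\Omega$ containing the constants determine the *exponential family*

$$\mathcal E=\mathcal E(p_0,V):=\Big\{\frac{p_0e^f}{\sum_\omega p_0(\omega)e^{f(\omega)}}:f\in V\Big\}$$

of dimension $d=\dim V-1$. The exponential families containing $\mathcal E$ are the families $\mathcal E(p_0,W)$ with $W\supset V$.

Choose a basis $1,v_1,\dots,v_d$ of $V$ and put $v=(v_1,\dots,v_d)$. With the Kullback–Leibler divergence $D$, we have

$$D_{\mathcal E}(p):=\inf_{q\in\mathcal E}D(p\|q)=D(p\|p_0)-I(\mathbb E_pv),\tag{2.1}$$

where

$$I(x):=\sup_{\theta\in\mathbb R^d}\Big(\theta\cdot x-\ln\sum_\omega p_0(\omega)e^{\theta\cdot v(\omega)}\Big).$$

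A distribution $p$ is *projectable*, written $p\in\operatorname{dom}\mathcal E$, if the infimum in (2.1) is attained. In the interior of $\operatorname{conv}v(\Omega)$, the convex function $I$ is locally Lipschitz and the supremum is attained [6]. Local maximizers are always taken in $\bar{\mathcal P}(\Omega)$.

A nonempty set $\Sigma\subset\Omega$ is *independent* if the points $v(\omega)$, $\omega\in\Sigma$, are distinct and affinely independent. Equivalently, $V$ restricts onto $\mathbb R^\Sigma$. A function space *exposes* $\Sigma$ if one of its elements vanishes on $\Sigma$ and is positive elsewhere. A *transversal* of disjoint sets $Z_1,\dots,Z_s$ consists of one point from each set. We also regard it as an element of $Z_1\times\dots\times Z_s$.

MAIN EXAMPLE, PART 1. Let $X\subset\mathbb R^d\setminus\{0\}$ be a finite spanning set, and let $\Omega$ consist of $X$ and $n\ge1$ additional states. Put $v(x)=x$ on $X$ and $v=0$ on the additional states. The uniform distribution and $v$ generate a $d$-dimensional family $\mathcal E_{X,n}$. With the Shannon entropy $H$, formula (2.1) becomes

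$$D_{\mathcal E_{X,n}}(p)=-H(p)+\inf_\theta\Big[\ln\Big(n+\sum_{x\in X}e^{\theta\cdot x}\Big)-\theta\cdot\mathbb E_pv\Big].\tag{2.2}$$

## 3. Results and applications.

NOTE. Section 4 contains the proofs of the statements below.

**3.1. The upper bound.** Polynomials of degree at most $2s$ in an injective function expose all sets of at most $s$ points. This is the neighborliness of cyclic polytopes. Adding such a space to $V$, with $s=d+1$, gives the bound $3d+2$. To save a dimension, we need a space of the same size that shares a nonconstant function with $V$, even when no element of $V$ is injective.

PROPOSITION 3.1. *Let $t\in\mathbb R^\Omega$ be nonconstant and let $s\ge2$. There is a space $W_0\subset\mathbb R^\Omega$ of dimension at most $2s+1$ that contains $1$ and $t$ and exposes every nonempty set of at most $s$ points on which $t$ is injective.*

THEOREM 3.2. *Every exponential family $\mathcal E$ of dimension $d\ge1$ is contained in an exponential family $\mathcal E^*$ of dimension at most $3d+1$ whose closure contains all distributions with independent support. In particular, the closure contains all local maximizers of $D_{\mathcal E}$.*

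**3.2. The lower bound.** The next statement is purely geometric.

THEOREM 3.3. *Let $d,s\ge1$, and let $F_1,\dots,F_s\subset\mathbb R^d$ be compact sets of positive Lebesgue measure. There is an $\varepsilon>0$ with the following property. Suppose that $Z$ is a disjoint union of finite sets $Z_1,\dots,Z_s$ and that a linear space $W\subset\mathbb R^Z$ satisfies:*

(a) *$W$ exposes every transversal of $Z_1,\dots,Z_s$.*

(b) *There is $a=(a_0,\dots,a_d)\in W^{d+1}$ such that, for every $l$ and every $x\in F_l$, some $z\in Z_l$ has $|a(z)-(1,x)|\le\varepsilon$.*

*Then $\dim W\ge d+2s$.*

MAIN EXAMPLE, PART 2. Theorem 3.3 applies to extensions of $\mathcal E_{X,n}$, because this family has many local maximizers.

PROPOSITION 3.4. *For fixed $X$ and sufficiently large $n$, every set $\Sigma\subset X$ with $|\Sigma|=d+1$ and $0\in\operatorname{int}\operatorname{conv}\Sigma$ is the support of a projectable local maximizer of $D_{\mathcal E_{X,n}}$.*

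Taking $d+1$ dense clusters for $X$ leads to the converse of Theorem 3.2.

THEOREM 3.5. *For every $d\ge1$, there is a $d$-dimensional exponential family $\mathcal E$ on a finite set with the following property. Every exponential family $\mathcal E^*\supset\mathcal E$ whose closure contains the local maximizers of $D_{\mathcal E}$ in $\operatorname{dom}\mathcal E$ has dimension at least $3d+1$. The family $\mathcal E$ can be generated by the uniform distribution and integer-valued functions.*

Thus $3d+1$ is the optimal bound in Theorem 3.5 of [4] for all $d\ge1$.

**3.3. Some applications.** For the factorizable distributions of $N$ units with $n_1,\dots,n_N\ge2$ states, $D_{\mathcal E}$ is the multi-information. Theorem 3.2 captures all its local maximizers in an extension of dimension at most $3\sum_i(n_i-1)+1$. For binary units this is $3N+1$, in place of the bound $3N+2$ in [5].

We can also isolate the cost of the requirement $\mathcal E^*\supset\mathcal E$.

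COROLLARY 3.6. *Let $d\ge1$. If $\mathcal E^*$ need not contain $\mathcal E$, then the optimal bound is $2d+2$.*

In the worst case, retaining the original family therefore costs exactly $d-1$ further parameters.

**3.4. Some problems and comments.** (i) Theorem 3.3 is proved by a compactness argument, which gives no value for $\varepsilon$. We do not know how many states are needed in Theorem 3.5.

(ii) The optimality concerns the worst family of each dimension. The least dimension for a particular family, such as the factorizable one, may be smaller.

(iii) The maximizers in Proposition 3.4 are local. Does a smaller bound hold if only the global maximizers have to be captured?

## 4. Proofs.

The first lemma collects known facts (compare [4], [6] and [13]).

LEMMA 4.1. (i) *Every local maximizer of $D_{\mathcal E}$ has independent support.*

(ii) *If $p$ lies in the closure of $\mathcal E(p_0,W)$, then $W$ exposes $\Sigma=\operatorname{supp}p$. The converse holds if $W$ restricts onto $\mathbb R^\Sigma$.*

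PROOF. (i) If the support is not independent, then $p$ is an interior point of a segment of distributions on which the mean of $v$ is constant. By (2.1), $D_{\mathcal E}$ is strictly convex on this segment.

(ii) Let $p_0e^{f_n}\to p$ with $f_n\in W$. Then $f_n$ is bounded on $\Sigma$ and tends to $-\infty$ elsewhere. Choose a bounded sequence $g_n\in W$ with $g_n=f_n$ on $\Sigma$. For large $n$, the function $g_n-f_n$ exposes $\Sigma$.

Conversely, let $f\in W$ expose $\Sigma$, and let $g\in W$ equal $\ln(p/p_0)$ on $\Sigma$. The normalizations of $p_0e^{g-nf}$ converge to $p$. □

PROOF OF PROPOSITION 3.1. Let $t_1<\dots<t_m$ be the values of $t$, and define $i=i(\omega)$ by $t(\omega)=t_{i(\omega)}$. Choose an injective function $\xi\colon\Omega\to[1,2]$ and a number $\varepsilon$ with $0<4\varepsilon<\min_j(t_{j+1}-t_j)^2$. For a large parameter $A$, put

$$\zeta:=A^i\xi,\qquad q:=t^2+2\varepsilon\xi.$$

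Let $W_0$ be spanned by the $2s+1$ functions

$$1,\quad t,\quad q,\quad A^{-i}\xi^2,\quad A^i\xi^2\zeta^k\quad(0\le k\le2s-4).$$

There are finitely many sets to expose, so it suffices to treat a fixed one as $A\to\infty$.

Let $\Sigma=\{\omega_1,\dots,\omega_r\}$ with $2\le r\le s$. Write $i_k=i(\omega_k)$ and $\xi_k=\xi(\omega_k)$, and assume $i_1<\dots<i_r$. For $3\le k\le r$, put $P_k:=(1-\zeta/\zeta(\omega_k))^2$. The functions

$$F:=\varepsilon A^{i_1-i}\frac{\xi^2}{\xi_1},\qquad G:=\varepsilon A^{i-i_2}\frac{\xi^2}{\xi_2}\prod_{j=3}^rP_j,\qquad L_k:=A^{i-i_k}\frac{\xi^2}{\xi_k^2}\prod_{\substack{3\le j\le r\\ j\ne k}}\frac{P_j}{P_j(\omega_k)}$$

belong to $W_0$.

As $A\to\infty$, each $P_k$ stays bounded away from zero outside $\omega_k$ and tends to $1$ on $\{i\le i_2\}$. Hence $L_k=O(G/A)$ outside $\{\omega_3,\dots,\omega_r\}$. In particular, $L_k\to0$ on $\{i\le i_2\}$. For $j,k\ge3$, we have $G(\omega_j)=0$ and $L_k(\omega_j)=\delta_{jk}$.

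Consider

$$f:=\alpha+\beta t-q+F+G+\sum_{k=3}^r\gamma_kL_k.$$

The condition $f|_\Sigma=0$ is a linear system for $\alpha,\beta,\gamma_3,\dots,\gamma_r$. Its matrix and right-hand side converge, and the limit matrix is block triangular and invertible. So the system has a solution for large $A$, and this solution converges. In the limit,

$$\alpha+\beta t_{i_k}=t_{i_k}^2+\varepsilon\xi_k,\qquad k=1,2.$$

We check that $f$ is eventually positive outside $\Sigma$.

- On $\{i=i_k\}$, $k=1,2$, it tends to $\varepsilon(\xi-\xi_k)^2/\xi_k$.
- On $\{i_1<i<i_2\}$, its limit is at least $(t-t_{i_1})(t_{i_2}-t)-4\varepsilon>0$.
- On $\{i<i_1\}$, we have $F\to\infty$, and the other terms are bounded.
- On $\{i>i_2\}\setminus\Sigma$, we have $G\to\infty$ and $f=G(1+o(1))$.

Thus $f$ exposes $\Sigma$ for large $A$.

For a singleton $\{\omega\}$, choose $\omega'$ with $t(\omega')\neq t(\omega)$. Take a function exposing $\{\omega,\omega'\}$ and add a small positive multiple of $(t-t(\omega))/(t(\omega')-t(\omega))$. □

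PROOF OF THEOREM 3.2. Choose $t=\theta\cdot v$ so that it separates the distinct points of $v(\Omega)$. Then $t$ is nonconstant and is injective on every independent set. Take $W_0$ from Proposition 3.1 with $s=d+1$, and put $W=V+W_0$. Both summands contain $1$ and $t$, so

$$\dim W\le(d+1)+(2d+3)-2=3d+2.$$

The space $W$ exposes all independent sets. By Lemma 4.1, $\mathcal E^*=\mathcal E(p_0,W)$ has the required properties. □

The proof of Theorem 3.3 needs three lemmas. The first produces linear forms that vanish at two points instead of one.

LEMMA 4.2. *For all $b$ and $M$, there is an $n$ with the following property. For any vectors $w_1,\dots,w_b,u_1,\dots,u_n$ in a real space of dimension at most $M$, there are indices $j\ne k$ for which the implication below holds for all $I,J\subset\{1,\dots,b\}$.*

*Suppose that linear forms $f,f'$ both vanish at the $w_i$, $i\in I$, are both positive at the $w_i$, $i\in J$, and satisfy*

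$$f(u_j)=0<f(u_k),\qquad f'(u_k)=0<f'(u_j).$$

*Then some linear form vanishes at $u_j$, $u_k$ and the $w_i$, $i\in I$, and is positive at the $w_i$, $i\in J$.*

PROOF. Describe each cone

$$C_{I,J}:=\operatorname{span}\{w_i:i\in I\}+\operatorname{cone}\{w_i:i\in J\}$$

by inequalities $\lambda\ge0$. The total number of forms $\lambda$ needed is bounded in terms of $b$ and $M$. For large $n$, two vectors $u_j,u_k$ give the same sign to each of these forms.

Suppose the desired form does not exist. By the theorem of the alternative, there is a relation

$$\alpha u_j+\beta u_k=\sum_{i\in I}\kappa_iw_i+\sum_{i\in J}\nu_iw_i$$

with $\nu_i\ge0$ not all zero. Applying $f$ and $f'$ gives $\beta>0$ and $\alpha>0$. The left-hand side lies in $C_{I,J}$, so the agreement of signs implies $u_j\in C_{I,J}$. Since $f(u_j)=0$, the vector $u_j$ lies in the span of the $w_i$, $i\in I$. This contradicts $f'(u_j)>0$. □

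The second lemma is a form of the van Kampen–Flores obstruction that tolerates small errors.

LEMMA 4.3. *Let $Y$ be a disjoint union of $k\ge1$ triples, and let $z\notin Y$. For each transversal $\sigma$ of the triples, let $g_\sigma$ be a function on $Y\cup\{z\}$ with*

$$|g_\sigma|\le\delta\ \text{ on }\sigma,\qquad g_\sigma\ge1\ \text{ on }Y\setminus\sigma,\qquad 1\le g_\sigma(z)\le C.$$

*If $k\delta(1+C)<1$, then the $g_\sigma$ span a space of dimension at least $2k+1$.*

PROOF. Otherwise their orthogonal complement has dimension at least $k+1$. The medians on the $k$ triples define an odd continuous map from this complement to $\mathbb R^k$. By the Borsuk–Ulam theorem, the map vanishes at some $\lambda$ with $\max|\lambda|=1$. We may assume $\lambda(z)\ge0$.

Let $\sigma$ select a minimum of $\lambda$ in each triple. Then $\lambda\ge0$ outside $\sigma$, and orthogonality to $g_\sigma$ gives $\lambda(z)+\sum_Y\lambda^+\le k\delta$. Selecting maxima instead gives $\sum_Y\lambda^-\le k\delta+C\lambda(z)$. Hence $\max|\lambda|\le k\delta(1+C)<1$, a contradiction. □

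Part (i) of the third lemma is essentially the estimate of [3]. Part (ii) is a one-sided version.

LEMMA 4.4. *Let $X$ be a set and $\varphi\colon X\to\mathbb R^m$ a map whose first $d$ coordinates send $X$ onto a set that is not Lebesgue null. For $x\in X$, let $\Lambda_x$ be a set of linear forms on $\mathbb R^m$. Write $y\prec x$ if $\lambda(\varphi(y))\ge\lambda(\varphi(x))$ for all $\lambda\in\Lambda_x$.*

(i) *If $y\prec x$ for all $x,y$, then some $\Lambda_x$ has rank at most $m-d$.*

(ii) *If $y\prec x$ or $x\prec y$ for all $x,y$, then some $\Lambda_x$ has rank at most $m-d+1$.*

PROOF. Suppose every $\Lambda_x$ contains $k\ge1$ independent forms $\lambda_{x,1},\dots,\lambda_{x,k}$. By separability, $X$ is a countable union of classes on each of which, in suitable linear coordinates,

$$|\lambda_{x,i}(\Delta)-\Delta_i|\le\frac{|\Delta|_1}{4k}\qquad\text{for all }\Delta\in\mathbb R^m,\ i\le k.$$

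Let $x,y$ lie in one class and put $\Delta=\varphi(y)-\varphi(x)$. If $y\prec x$, then $\Delta_i\ge-|\Delta|_1/(4k)$ for $i\le k$. If $x\prec y$, the same holds for $-\Delta$. In cases (i) and (ii), respectively, we obtain

$$|\Delta|_1\le2\sum_{i>k}|\Delta_i|,\qquad |\Delta|_1\le2\Big|\sum_{i\le k}\Delta_i\Big|+2\sum_{i>k}|\Delta_i|.$$

So $\varphi(X)$ is a countable union of Lipschitz images of subsets of $\mathbb R^{m-k}$, respectively $\mathbb R^{m-k+1}$. Its projection to $\mathbb R^d$ is not null, which forces $m-k\ge d$, respectively $m-k+1\ge d$. □

PROOF OF THEOREM 3.3. We aim to fix a point in $Z_1$ and to find $d+1$ independent linear conditions that the exposing functions through this point nearly satisfy. Lemma 4.3, applied to the other clusters, will then supply $2s-1$ more dimensions.

The values of the exposing functions may have many different orders of magnitude. To compare them, we work in a countably saturated nonstandard extension (see [1]). A hyperreal number is *limited* if its modulus is bounded by a standard number, and then it has a standard part $\operatorname{st}$. The symbol $O(t)$ denotes a limited multiple of $t$. We use two results about hyperfinite probability spaces.

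- The standard part of an internal probability extends to a complete countably additive measure, the Loeb measure [10]. Every set of positive measure contains an internal set of positive measure. We call internal sets of positive measure *large*.
- If a set is measurable for the Loeb measure of an internal product, then almost all its sections are measurable, and its measure is the integral of their measures. This is Keisler's Fubini theorem [8].

*Step 0. The setting.* We use induction on $s$.

Let $s=1$. A density point $x\in F_1$ lies in the interior of a simplex with vertices $x_0,\dots,x_d\in F_1$. Let $z,z_0,\dots,z_d$ be the corresponding points from (b). For small $\varepsilon$, the vectors $a(z_i)$ form a basis, and $a(z)$ has positive coordinates in it. So the $a_i$ are linearly independent, and a function exposing $z$ is not in their span. Hence $\dim W\ge d+2$.

Now let $s\ge2$, and suppose the assertion fails for $F_1,\dots,F_s$. By transfer, there are hyperfinite sets $Z_l$ and an internal space $W$ satisfying (a) and (b) with infinitesimal $\varepsilon$, such that

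$$M:=\dim W\le d+2s-1.\tag{4.1}$$

Map each $x\in{}^*F_l$ to a point $z\in Z_l$ that minimizes $|a(z)-(1,x)|$, breaking ties by a fixed order. Let $\mu_l$ be the image of normalized Lebesgue measure, and delete the points outside the range of this map. Then $a$ is bounded by a standard constant, $\operatorname{st}a_0=1$, and

$$\operatorname{st}(a_1,\dots,a_d)\text{ maps each large subset of }Z_l\text{ onto a compact set of positive Lebesgue measure.}\tag{4.2}$$

Indeed, the $\mu_l$-measure of the subset is at most the volume of any standard open neighborhood of its image, divided by the volume of $F_l$. In particular, points have Loeb measure zero.

Choose an internal family of functions $\ell_\Sigma\in W$ exposing the transversals $\Sigma$. We call them *rows*, and we give the transversals the product measure. Let $u(y)\in W^*$ denote evaluation at $y$.

We make one preliminary reduction. Suppose there are large sets $L_l\subset Z_l$ and $h\in W$ with

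$$h\ge1\text{ on }L_1,\qquad h\text{ infinitesimal on }L_2\cup\dots\cup L_s.\tag{4.3}$$

In that case, replace each $Z_l$ by $L_l$, condition the measures, and restrict the functions. This preserves (a), (4.1) and (4.2), and (b) is not used again. If there are no such sets and function, put $h:=1$.

Fix a hyperreal $N\ge1$ that exceeds every quotient of two nonzero values of a row and makes $\max|h|/N$ infinitesimal. If $L$ is a union of large subsets of some of the $Z_l$, define the norm

$$\|f\|_L:=\max\Big\{\max_L|f|,\ N^{-1}\max_Z|f|\Big\}.$$

For rows, $\|\ell_\Sigma\|_L=\max_L\ell_\Sigma$.

*Step 1. The use of the induction hypothesis.* Partition $\{1,\dots,s\}$ into nonempty sets $S$ and $T$, and let $L_l\subset Z_l$, $l\in T$, be large. We claim that there are a standard $K>0$ and nonempty sets $B_l\subset L_l$ of standard finite size, with union $B$, for which no set $Q$ consisting of two points from each $Z_l$, $l\in S$, has both of the following properties.

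(Q1) For each transversal $\tau$ of the $B_l$, some $f\in W$ vanishes on $Q\cup\tau$ and is positive on $B\setminus\tau$.

(Q2) For each $y\in Q$, some $f_y\in W$ equals $1$ at $y$, vanishes on $Q\setminus\{y\}$, and satisfies $|f_y|\le1/K$ on $B$.

Apply the induction hypothesis to the compact images of the $L_l$ in (4.2), obtaining a standard $\varepsilon'>0$. Choose the $B_l$ so that their images are $\varepsilon'/3$-dense in these compact sets.

If $Q$ satisfies (Q2), then the functions vanishing on $Q$ form a space of dimension $M-2|S|$. This space contains the functions $a_i-\sum_{y\in Q}a_i(y)f_y$. For a sufficiently large standard $K$, independent of $Q$, they satisfy (b) on $B$ with $\varepsilon'$. Property (Q1) gives (a) on $B$. By transfer, $M-2|S|\ge d+2|T|$, contrary to (4.1).

*Step 2. Each cluster lies near finitely many lines.* Fix $l$, and let $\|\cdot\|=\|\cdot\|_L$, where $L$ contains a large subset of every $Z_j$, $j\ne l$. We claim that $Z_l$ splits into a standard finite number of internal *pieces*, on each of which

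$$f(y)=c(y)\,e(f)+O(\|f\|)\qquad\text{for all }f\in W.\tag{4.4}$$

Here the internal function $c\ge1$ and the form $e\in W^*$ depend on the piece. For $x,y$ in one piece, (4.4) implies

$$f(y)=\frac{c(y)}{c(x)}\big(f(x)+O(\|f\|)\big)+O(\|f\|).\tag{4.5}$$

Take $B\subset L$ and $K$ from Step 1 with $S=\{l\}$. Run through $Z_l$ in order of nonincreasing dual norm $\|u(y)\|$. Select $y$ if, for every previously selected $y'$, the distance of $u(y)$ from the line spanned by $u(y')$ exceeds $2K$.

If $y$ is selected after $y'$, then $u(y')$ also has distance at least $K$ from the line spanned by $u(y)$. Otherwise $u(y')=\kappa u(y)+w$ with $\|w\|<K$. Since $\|u(y')\|\ge\|u(y)\|>2K$, we would have $|\kappa|\ge1/2$, and $y$ would not have been selected.

By duality, any two selected points therefore satisfy (Q2). Apply Lemma 4.2 with the evaluations at $B$ as the $w_i$ and with rows as $f,f'$. It gives a standard $n$ such that any $n$ points of $Z_l$ include a pair satisfying (Q1). By Step 1, fewer than $n$ points are selected.

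Thus every $u(y)$ is within $2K$ of one of finitely many rays. Let $e$ be the unit vector of the ray. Increasing the coefficient of $e$ to $1$ when it is smaller changes the error by at most $1$. This proves (4.4).

*Step 3. The low values of a row have the same order on all clusters.* We first record an observation.

(C) Let $(f_\xi)$ be an internal family in $W$, indexed by a hyperfinite probability space. Suppose $\{y\in Z_l:|f_\xi(y)|\le1\}$ is large for all $\xi$ in a set $E$ of positive measure. Then there are a large $L_l\subset Z_l$ and a set $E'\subset E$ of positive measure such that $|f_\xi|\le M$ on $L_l$ for all $\xi\in E'$.

Among any $M+1$ vectors of $W^*$, one is a combination of the others with coefficients of modulus at most $1$. By symmetry, the following event for $(\xi,y_0,\dots,y_M)$ has positive probability: $\xi\in E$, all $|f_\xi(y_i)|\le1$, and $u(y_0)$ is such a combination of $u(y_1),\dots,u(y_M)$. Fix $y_1,\dots,y_M$ with a section of positive measure. The remaining conditions on $y_0$ and on $\xi$ define $L_l$ and $E'$. This proves (C).

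For rational $\eta\in(0,1)$, define the positive quantile

$$q_l(\Sigma,\eta):=\min\{t:\mu_l(\ell_\Sigma\le t)\ge\eta\}.$$

Call $t\ge0$ *$l$-small for $\Sigma$* if $t/q_l(\Sigma,\eta)$ is infinitesimal for every standard $\eta$. Thus $t$ fails to be $l$-small precisely when $\ell_\Sigma\le Ct$ on a large subset of $Z_l$ for some standard $C$. For almost every $y\in Z_l$, the value $\ell_\Sigma(y)$ is not $l$-small.

We claim that, for almost every $\Sigma$, smallness does not depend on $l$.

Suppose otherwise. For each $\Sigma$, the $s$ sets of small numbers are nested. Let $S$ consist of the indices for which this set is largest, and let $T$ be the complement. By countable additivity, there is a set $\mathcal R$ of transversals of positive measure on which $S$ and $T\neq\varnothing$ are constant and, for a fixed $\eta$,

$$t(\Sigma):=\max_{j\in T}q_j(\Sigma,\eta)$$

is $l$-small for all $l\in S$. By (C), after shrinking $\mathcal R$, there are large sets $L_j$, $j\in T$, on which $\ell_\Sigma\le Mt(\Sigma)$ for all $\Sigma\in\mathcal R$. Take $B$ and $K$ from Step 1 for these sets.

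The following sampling principle holds for every set $\mathcal R$ of transversals of positive measure and every standard $n$.

(S) If $n$ points are drawn independently from each $Z_l$, then with positive probability all $n^s$ sampled transversals lie in $\mathcal R$.

To see this, pass to a large subset of $\mathcal R$ and apply Jensen's inequality in one coordinate at a time.

Using (S), we obtain sets $Y_l\subset Z_l$, $l\in S$, of any prescribed standard sizes, with union $Y$, such that each transversal $\sigma$ of the $Y_l$ has two properties.

(i) For each transversal $\tau$ of the $B_j$, some $f\in W$ vanishes on $\sigma\cup\tau$ and is positive on the rest of $Y\cup B$.

(ii) Some $f\in W$ vanishes on $\sigma$ and satisfies $f(y)>K|f(w)|$ for all $y\in Y\setminus\sigma$ and $w\in B$.

Property (i) follows from (a). For (ii), take the row of a sampled transversal $\Sigma\supset\sigma$. It is at most $Mt(\Sigma)$ on $B$, while almost surely its values on $Y\setminus\sigma$ are unlimited multiples of $t(\Sigma)$.

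Both properties are sign conditions on the vectors $u(y)$, $u(w)$ and $u(y)\pm Ku(w)$. Treat the indices $l\in S$ one after another, having chosen each $|Y_l|$ sufficiently large in terms of $M$, $s$, $|B|$ and the sizes of the later sets. At index $l$, apply Lemma 4.2. The $u_i$ are the evaluations at $Y_l$, and the $w_i$ are all the vectors just listed that involve no point of $Y_l$. Replace $Y_l$ by the resulting pair.

Properties (i) and (ii) persist for the smaller set $Y$. By the lemma, they now also hold if, in any $\sigma$ admitted so far, the point of $Y_l$ is replaced by the whole pair. At the end, put $Q=Y$. Property (i) for $\sigma=Q$ gives (Q1), and (ii) for $\sigma=Q\setminus\{y\}$ gives (Q2). This contradicts Step 1 and proves the claim.

From now on we disregard the exceptional null set and simply say *small*.

*Step 4. A configuration that contradicts (4.1).* Let $x\in Z_1$, let $Y$ be a union of triples $Y_l\subset Z_l$, $2\le l\le s$, and let $z\in Z\setminus Y$. For a transversal $\sigma$ of the triples, write $\ell_{x,\sigma}$ for the row of $\{x\}\cup\sigma$. Suppose that, after positive rescaling of these rows, the following conditions hold.

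(T1) Each $\ell_{x,\sigma}$ is limited at $z$ and is not infinitesimal at any point of $(Y\setminus\sigma)\cup\{z\}$.

(T2) There are $\psi_1,\dots,\psi_{d+1}\in W$, limited on $Y\cup\{z\}$, and $e_1,\dots,e_{d+1}\in W^*$ such that all $e_j(\ell_{x,\sigma})$ are infinitesimal, while the matrix $(e_j(\psi_i))$ is limited and has invertible standard part.

Subtracting infinitesimal multiples of the $\psi_i$ moves each $\ell_{x,\sigma}$ into the common kernel of the $e_j$, which has dimension $M-d-1$. The values on $Y\cup\{z\}$ change only infinitesimally. After multiplication by a standard constant, the transfer of Lemma 4.3 applies with $k=s-1$, limited $C$ and infinitesimal $\delta$. It gives $M-d-1\ge2s-1$, contrary to (4.1).

It remains to find such a configuration. Say that $\Sigma$ *has a floor* if, for some standard $\eta$, no quotient $q_1(\Sigma,\eta')/q_1(\Sigma,\eta)$ with standard $\eta'$ is infinitesimal. This is a measurable condition.

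*Step 5. The case in which almost no transversal has a floor.* By Fubini's theorem, we can fix the triples $Y_l$ so that, for almost every $x\in Z_1$ and all $\sigma$, the transversal $(x,\sigma)$ satisfies the conclusion of Step 3, has no floor, and

$$\gamma(x,\sigma):=\min_{Y\setminus\sigma}\ell_{x,\sigma}$$

is not small. We shall use the following statement twice.

(D) Let $t(x,\sigma)$ be internal and not small for $(x,\sigma)$, for all $\sigma$ and all $x$ in a set $X$ of positive measure. Then there is a large $X'\subset X$ such that $\ell_{x,\sigma}(y)=O(t(x,\sigma))$ for all $\sigma$ and all $x,y\in X'$ with $h(y)\le h(x)$.

To prove (D), apply countable additivity and (C) for each $\sigma$ and each $l\ge2$. After shrinking $X$, we obtain unions $L^\sigma$ of large subsets of $Z_2,\dots,Z_s$ with

$$\|\ell_{x,\sigma}\|_{L^\sigma}=O(t(x,\sigma)),\qquad x\in X.$$

Suppose first that $h$ comes from (4.3). Choose a large $X'\subset X$ that lies in a single piece for each of these norms. The norms of $h$ are infinitesimal and $h\ge1$ on $Z_1$. So (4.4), applied to $h$, gives $c(y)/c(x)=O(h(y)/h(x))$. Since $\ell_{x,\sigma}(x)=0$, (D) follows from (4.5).

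Suppose next that (4.3) is impossible. Then $u(y)$ has limited dual norm for almost every $y\in Z_1$, for each of the norms. Otherwise some element of an Auerbach basis of $W$, or its negative, would be positive and unlimited on a large subset of $Z_1$. Dividing it by its minimum on this subset would give (4.3). Thus (D) holds in this case too.

Apply (D) with $t=\gamma$. The pairs $(x,z)\in X'\times X'$ with $h(z)\le h(x)$ have positive measure. So we can fix $z$ such that, for a set of $x$ of positive measure and all $\sigma$, the value $\ell_{x,\sigma}(z)$ is $O(\gamma(x,\sigma))$ and is not small.

Because there is no floor, we can shrink this set and fix $\eta$ so that all quotients $q_1((x,\sigma),\eta)/\ell_{x,\sigma}(z)$ are infinitesimal. Apply (D) to this set with $t(x,\sigma)=q_1((x,\sigma),\eta)$, obtaining a large set $X''$. Let $x$ maximize $h$ on $X''$, and rescale the rows so that $\ell_{x,\sigma}(z)=1$.

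Then (T1) holds, and all $\ell_{x,\sigma}$ are infinitesimal on $X''$. By (4.2), there are $z_1,\dots,z_{d+1}\in X''$ for which the vectors $\operatorname{st}a(z_j)$ are linearly independent. Hence (T2) holds with $\psi_i=a_{i-1}$ and $e_j=u(z_j)$.

*Step 6. The case in which a floor exists with positive probability.*

*Normalization.* Fix an $\eta$ that witnesses the floor on a set $\mathcal R$ of positive measure, and rescale the rows so that $q_1(\Sigma,\eta)=1$. For $\Sigma\in\mathcal R$, small now means infinitesimal. By (C), after shrinking $\mathcal R$, there is a union $L$ of large subsets of all the $Z_l$ such that $\|\ell_\Sigma\|:=\|\ell_\Sigma\|_L$ is limited for $\Sigma\in\mathcal R$.

Apply Step 2 to every $l$, and shrink $\mathcal R$ so that it lies in a product of pieces $X_1\times\dots\times X_s$. Within a piece, write $y\le x$ for $c(y)\le c(x)$. By (4.5),

$$\ell_\Sigma(y)\text{ is limited if }\Sigma=(x_1,\dots,x_s)\in\mathcal R,\ y\in X_l\text{ and }y\le x_l.\tag{4.6}$$

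Consider the pairs $(\Sigma,y)\in\mathcal R\times X_1$ for which $y\ge x_1$ and $\ell_\Sigma(y)$ is limited.

*Case A: these pairs have positive measure.* Fix $y=y^*$ with a section of positive measure. Replace $\mathcal R$ by this section, $X_1$ by $\{y\in X_1:y\le y^*\}$, and the norm by $\|f\|+|f(y^*)|$. The rows from $\mathcal R$ still have limited norm, and (4.5) and (4.6) remain valid. Moreover, (4.5) with $x=y^*$ gives $f(y)=O(\|f\|)$ on $X_1$ for all $f\in W$.

*Case B: these pairs have measure zero.* Remove a null set from $\mathcal R$, so that every row from $\mathcal R$ is unlimited at almost every $y\in X_1$ with $y\ge x_1$.

In both cases, let $\bar W$ be the space of elements of limited norm modulo those of infinitesimal norm, and write $\bar f$ for the class of $f$. An Auerbach basis shows that $\bar W$ is a real space of dimension $M$, and that each linear form on it is induced by an element of $W^*$ of limited norm. By (4.2), the classes $\bar a_0,\dots,\bar a_d$ are independent.

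Choose a subspace $R\subset\bar W$ of least dimension for which $\{\Sigma\in\mathcal R:\bar\ell_\Sigma\in R\}$ has positive measure, and replace $\mathcal R$ by this set. Each proper subspace of $R$ then contains $\bar\ell_\Sigma$ only for a null set of $\Sigma\in\mathcal R$.

*Choice of the points.* Draw $n=M+4$ points $x_l^1,\dots,x_l^n$ from each $Z_l$. By (S) and symmetry, with positive probability all sampled transversals lie in $\mathcal R$ and $x_l^1\le\dots\le x_l^n$ for every $l$. Almost surely on this event, the following also hold.

- The sampled points are distinct, and no sampled row is infinitesimal at a sampled point outside its transversal.
- The classes of the $M$ rows belonging to $(x_1^j,\dots,x_s^j)$, $5\le j\le n$, span $R$. This follows from the minimality of $R$.
- In Case B, the row $g$ of $(x_1^1,x_2^5,\dots,x_s^5)$ is unlimited at $x_1^2$. Also, the sampled rows through $x_1^2$ are unlimited at $x_1^5$, so $c(x_1^5)/c(x_1^2)$ is unlimited by (4.5).

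Fix all sampled points except $x=x_1^2$ in such a way that all these properties hold for a set $X$ of values of $x$ of positive measure. Put

$$Y_l:=\{x_l^2,x_l^3,x_l^4\}\quad(l\ge2),\qquad z:=x_2^1,\qquad x^+:=x_1^5.$$

By (4.6) and the first property, (T1) holds for every $x\in X$.

Let $\varphi_0,\dots,\varphi_m$ consist of $a_0,\dots,a_d$ followed by some of the $M$ rows in the second property, chosen so that their classes form a basis of $R+\operatorname{span}(\bar a_0,\dots,\bar a_d)$. By (4.6), all $\varphi_i$ are limited on $X\cup Y\cup\{z,x^+\}$. Define $\varphi:=\operatorname{st}(\varphi_1,\dots,\varphi_m)$ on $X$.

For $x\in X$ and each $\sigma$, we can write

$$\ell_{x,\sigma}=\sum_{i=0}^m\lambda_i\varphi_i+r,$$

with real $\lambda_i$ and infinitesimal $\|r\|$. Put $\lambda_{x,\sigma}(y):=\sum_i\lambda_i\operatorname{st}\varphi_i(y)$. This is an affine function of $\varphi(y)$.

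*The rank bound in Case A.* Here $r$ is infinitesimal on $X$. So $\lambda_{x,\sigma}\ge0$ on $X$ and $\lambda_{x,\sigma}(x)=0$. By (4.2) and Lemma 4.4(i), there is an $x\in X$ for which the linear parts of the $\lambda_{x,\sigma}$ have rank at most $m-d$.

*The rank bound in Case B.* Write $y\ll x$ if $c(y)/c(x)$ is infinitesimal. The value $r(x)=-\sum_i\lambda_i\varphi_i(x)$ is limited. By (4.5), $r(y)$ is therefore infinitesimal for $y\ll x$, and so

$$\lambda_{x,\sigma}(y)\ge0\qquad\text{for }y\in X,\ y\ll x.\tag{4.7}$$

Let $X^\circ$ be the set of $x\in X$ for which $\varphi(x)$ is a limit of points $\varphi(y)$ with $y\in X$ and $y\ll x$. We show that $X\setminus X^\circ$ is null.

For a rational open ball $U$, consider the $x\in\varphi^{-1}(U)$ for which no $y\in\varphi^{-1}(U)$ satisfies $y\ll x$. These countably many sets cover $X\setminus X^\circ$. Each nonempty one lies in a measurable set of the form

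$$\{y\in X:\text{neither }y\ll x_0\text{ nor }x_0\ll y\}.$$

If the latter set had positive measure, take a large subset and a point $x'$ minimizing $c$ on it. By (4.5), $\ell_{x',\sigma}$ would be limited on this subset, which is excluded in Case B.

Passing to limits in (4.7), we find $\lambda_{x,\sigma}(y)\ge0$ for all $x,y\in X^\circ$ with $y\le x$. This includes $y=x$. If $\lambda_{x,\sigma}(x)$ were positive, then $\operatorname{st}r(x)<0$. Since $x\ll x^+$, formula (4.5) would make $r(x^+)$ negative and unlimited, contradicting $\ell_{x,\sigma}(x^+)>0$. Hence $\lambda_{x,\sigma}(x)=0$.

Now Lemma 4.4(ii) gives an $x\in X^\circ$ for which the linear parts of the $\lambda_{x,\sigma}$ have rank at most $m-d+1$.

*Conclusion.* Fix the point $x$ just found. The affine functions $\lambda_{x,\sigma}$ have a common zero, so the rank bound also holds for their full coefficient vectors, and hence for the classes $\bar\ell_{x,\sigma}$.

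Put $k=d+1$ in Case A and $k=d$ in Case B. Among the $m+1$ functions $\varphi_i$, there are $\psi_1,\dots,\psi_k$ whose classes are independent modulo the span of the $\bar\ell_{x,\sigma}$. Choose $e_1,\dots,e_k\in W^*$ of limited norm with

$$\operatorname{st}e_j(\psi_i)=\delta_{ij},\qquad\operatorname{st}e_j(\ell_{x,\sigma})=0.$$

In Case A, this is (T2).

In Case B, add $\psi_{d+1}:=g/g(x)$ and $e_{d+1}:=u(x)$. The function $\psi_{d+1}$ has infinitesimal norm, equals $1$ at $x$, and is infinitesimal on $Y\cup\{z\}$ by (4.6). The matrix $(e_j(\psi_i))$ is thus limited, and its standard part is triangular with unit diagonal. Also $e_{d+1}(\ell_{x,\sigma})=0$. So (T2) holds here as well.

In every case, Step 4 contradicts (4.1). This completes the induction. □

PROOF OF PROPOSITION 3.4. Write $\mathcal E=\mathcal E_{X,n}$. There are finitely many sets $\Sigma$, so it suffices to treat one. Some distribution on $\Sigma$ has mean zero, and by (2.2) its divergence is at least $\ln n-\ln(d+1)$.

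On the relative boundary of the face $\bar{\mathcal P}(\Sigma)$, we have $|\mathbb E_pv|\ge\delta$ for some $\delta>0$ independent of $n$. Put $\rho=\max_{x\in X}|x|$ and insert

$$\theta=\frac{\ln n}{\rho}\,\frac{\mathbb E_pv}{|\mathbb E_pv|}$$

into (2.2). On this boundary, we obtain

$$D_{\mathcal E}(p)\le(1-\delta/\rho)\ln n+\ln(1+|X|).$$

For large $n$, the continuous function $D_{\mathcal E}$ ([4], Lemma 4.2) therefore attains its maximum over the face at a point $p$ with support $\Sigma$. The mean of $p$ is interior to $\operatorname{conv}v(\Omega)$, so $p$ is projectable.

A distribution near $p$ but outside the face has the form $p'=(1-\tau)p_1+\tau p_2$. Here $\tau>0$ is small, $p_1$ lies in the face and is near $p$, and $p_2(\Sigma)=0$. We have

$$H(p')\ge(1-\tau)H(p_1)+\tau\ln(1/\tau).$$

Since $I$ is Lipschitz near $\mathbb E_pv$, there is a constant $C$ such that, for sufficiently small $\tau$,

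$$D_{\mathcal E}(p')\le D_{\mathcal E}(p_1)+C\tau-\tau\ln(1/\tau)\le D_{\mathcal E}(p).$$

Hence $p$ is a local maximizer in $\bar{\mathcal P}(\Omega)$. □

PROOF OF THEOREM 3.5. Take a simplex in $\mathbb R^d$ with the origin in its interior. Around its vertices, choose disjoint closed balls $F_1,\dots,F_{d+1}$ so small that every transversal still has the origin in the interior of its convex hull. Let $\varepsilon$ be given by Theorem 3.3. Choose finite $\varepsilon$-dense sets $X_l\subset F_l$, each consisting of at least three rational points, and let $X$ be their union.

Put $\mathcal E=\mathcal E_{X,n}$ with $n$ as in Proposition 3.4. Multiplying $v$ by a common denominator makes it integer-valued and does not change the family.

Suppose that $\mathcal E^*=\mathcal E(p_0,W)\supset\mathcal E$ has the projectable local maximizers in its closure. By Proposition 3.4 and Lemma 4.1(ii), $W$ exposes all transversals of the $X_l$. Its restriction to $X$ satisfies the hypotheses of Theorem 3.3 with $s=d+1$ and $a(x)=(1,x)$. Therefore

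$$\dim\mathcal E^*=\dim W-1\ge d+2(d+1)-1=3d+1.\qquad\square$$

PROOF OF COROLLARY 3.6. Let $W$ consist of the polynomials of degree at most $2d+2$ in an injective function $\xi$ on $\Omega$. For $|\Sigma|\le d+1$, the function $\prod_{\omega\in\Sigma}(\xi-\xi(\omega))^2$ exposes $\Sigma$, and $W$ restricts onto $\mathbb R^\Sigma$. Lemma 4.1 gives the upper bound.

For the lower bound, take $\mathcal E$ from the preceding proof. If the closure of any family $\mathcal E(p_0',W)$ contains the projectable local maximizers of $D_{\mathcal E}$, then $W$ exposes all transversals of the $X_l$. Choose a triple in each $X_l$, and let $z$ be one of the additional states. After rescaling the exposing functions, Lemma 4.3 with $k=d+1$ and $\delta=0$ gives $\dim W\ge2d+3$. □
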